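# Can Newton's method for generalized equations be uniformly slow under mild differentiability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $\nabla f$ is $d$-Hölder and $(f+F)^{-1}$ is Aubin continuous, Newton's method for $y\in f(x)+F(x)$ is known to admit sequences converging with order at least $1+d$, uniformly in the small parameter $y$. We ask whether, for some $d<1$, the reverse estimate can hold for every small $y$, every nearby starting point and every choice of the Newton step. For $m$ equations in $n\ge m$ unknowns, we prove that this is possible if and only if $m\ge2$. Every $d<1$ with $(m-1)d>1$ occurs, whatever $n$ is, while a given $d<1/m$ does not occur for large $n$. The examples extend to generalized equations containing $m$ true equations. In an infinite-dimensional separable Hilbert space every $d\in(0,1)$ occurs, but none does for an equation with compact nonlinearity.

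*Key words and phrases.* Generalized equations, Aubin continuity, Newton's method, exact order of convergence, Hölder derivative, convex integration.

*2020 Mathematics Subject Classification.* Primary 65J15. Secondary 49J53, 26B35.

## 1. Introduction

Let $X$ and $Y$ be nonzero real Banach spaces, $f:X\to Y$ a function and $F:X\to2^Y$ a map with closed graph. We consider the problem

$$\text{find } x\in X \text{ such that } y\in f(x)+F(x), \tag{1}$$

for small $y$, near a solution $x^*$ corresponding to $y=0$. Newton's method chooses $x_{k+1}\in P_{x_k}(y)$, where

$$P_u(y)=\{x^+\in X:\ y\in f(u)+\nabla f(u)(x^+-u)+F(x^+)\}.$$

Suppose that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$ and that, near $x^*$,

$$\|\nabla f(x)-\nabla f(u)\|\le K\|x-u\|^d,\qquad 0<d\le1. \tag{2}$$

Pietrus [P] proved that, for small $y$ and for $x_0$ near $x^*$, some Newton sequence converges to a solution $x$ of (1) and satisfies

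$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^{1+d}, \tag{3}$$

with $\gamma$ independent of $y$ and $x_0$. The case $d=1$ is due to Dontchev [D]. Other upper estimates under (2) are given in [Ke] for equations and in [FS], [CDK] for generalized equations.

The exponent in (3) is sharp, as $f(x)=x+|x|^{1+d}$, $F=\{0\}$, $y=0$ shows. But this example is slow for one value of the parameter only: for small $y\ne0$ the convergence is eventually quadratic. The other examples of slow Newton iterations that we know also concern one fixed equation, or one prescribed sequence of iterates (see [JG], [CGT]).

Since (3) is uniform in $y$, it is natural to ask whether its reverse can be uniform too. For $d=1$ this is easy. In $\mathbb R^n$ it happens at a regular zero of a $C^2$ map if $\nabla^2f(x^*)(h,h)\neq0$ for all $h\ne0$, which is the classical condition for exact order two [OR, 10.2.2]. For $d<1$ we have not found the question in the literature. We shall see that the answer depends on the number of equations.

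The problem leads to maps whose Taylor remainder

$$R_f(u,x)=f(x)-f(u)-\nabla f(u)(x-u)$$

has size exactly $\|x-u\|^{1+d}$ at all pairs of close points. These are analogues, one derivative higher, of Assouad's snowflake embeddings [A]. A $d$-snowflake embedding of a ball of $\mathbb R^n$ needs at least $n/d$ components. In contrast, the number of components of our maps does not depend on $n$.

Our constructions use lacunary series, as in [A]. Adding oscillations orthogonally to directions given by earlier terms is an idea of Nash [N], used for snowflake embeddings by Tao [T]. For two equations we use the corrugations of Kuiper [Ku] and Gromov [G]. The additional difficulty here is to keep the remainder away from zero at all intermediate scales, with constants that do not deteriorate.

We write $B_r(x)$ for the closed ball of radius $r$ about $x$. A map $S:Y\to2^X$ with $x^*\in S(0)$ is *Aubin continuous* at $(0,x^*)$ if, for some $M$, we have $\operatorname{dist}(x,S(y'))\le M\|y-y'\|$ for all $y,y'$ near $0$ and all $x\in S(y)$ near $x^*$.

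## 2. Exact uniform order under mild differentiability

We say that $f$ satisfies $(A_d)$ if $0\in f(x^*)+F(x^*)$, condition (2) holds near $x^*$, and $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$.

Newton's method has *exact uniform order* $q>1$ if there are $\sigma,b,\gamma_0,\gamma_1>0$ such that

$$\gamma_0\|u-x\|^q\le\operatorname{dist}(x,P_u(y))\le\gamma_1\|u-x\|^q \tag{4}$$

for all $y\in B_b(0)$, all solutions $x\in B_\sigma(x^*)$ of (1), and all $u\in B_\sigma(x^*)$. The right inequality produces sequences as in (3). The left one says that *every* Newton sequence in $B_\sigma(x^*)$ satisfies $\|x_{k+1}-x\|\ge\gamma_0\|x_k-x\|^q$ at *every* step.

To count the true equations in (1), call a closed subspace $V\subset Y$ *free* if, for some $C$,

$$\|z\|\le C\big(\|x'-x\|+\|v'-v-z\|\big) \tag{5}$$

for all $z\in V$ and all $(x,v),(x',v')\in\operatorname{Graph}F$ near $(x^*,-f(x^*))$. Here are three examples.

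- If $F=\{0\}$, then $Y$ is free.
- If $Y=\mathbb R^m\times Y'$ and $F=\{0\}\times F'$, then $\mathbb R^m\times\{0\}$ is free. This covers $m$ equations coupled with arbitrary inequalities or complementarity conditions.
- If $F$ is the normal cone map of a polyhedron in $\mathbb R^n$, the direction space of the smallest face containing $x^*$ is free, since it is orthogonal to all nearby normal cones.

Our main result says that a smooth regular problem with enough equations becomes uniformly slow after an arbitrarily small perturbation.

**Theorem 1.** *For each $n$ there is a number $d_n<1$ such that the following holds. Let $f_0$ satisfy $(A_1)$, let $V$ be a free subspace for this problem, and let $0<d<1$. Assume one of these conditions:*

(a) *$\dim X<\infty$ and $\dim V>1+1/d$;*

(b) *$\dim X=n<\infty$, $\dim V\ge2$ and $d>d_n$;*

(c) *$X$ and $V$ are separable Hilbert spaces and $\dim V=\infty$.*

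*Then there is $g:X\to V$ with $d$-Hölder derivative, $g(x^*)=0$ and $\nabla g(x^*)=0$, such that for every $\varepsilon>0$ the function $f=f_0+\varepsilon g$ satisfies $(A_d)$ and Newton's method for (1) has exact uniform order $1+d$.*

The second theorem describes situations in which some Newton steps must be fast.

**Theorem 2.** *Let $f$ satisfy $(A_d)$ for some $d\in(0,1]$, and suppose that $\operatorname{dist}(0,f(x)+F(x))\to0$ as $x\to x^*$. If the left inequality in (4) holds with an exponent $q>1$, then:*

(a) *$q\ge2$ if $\dim Y=1$;*

(b) *$q\ge2$ if $\dim X=\infty$ and $f$ is the sum of a bounded linear operator and a map sending a neighborhood of $x^*$ into a compact set;*

(c) *$q\ge1+\dfrac{n-m}{m(n+1)}$ if $\dim X=n$ and $\dim Y=m$ are finite.*

The additional assumption on $F$ holds whenever $F$ is constant, hence for systems of equations and inequalities. Case (b) includes integral equations of the second kind with a compact Urysohn operator.

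For equations, the two theorems give a complete answer in terms of dimension and an asymptotically sharp one in terms of $d$. Say that $d$ *occurs* for $(X,Y)$ if, with $F=\{0\}$, some $f$ satisfying $(A_d)$ gives exact uniform order $1+d$.

**Corollary.** (i) *Let $X$ and $Y$ be nonzero separable Hilbert spaces. Some $d\in(0,1)$ occurs for $(X,Y)$ if and only if*

$$2\le\dim Y\le\dim X<\infty\qquad\text{or}\qquad\dim X=\dim Y=\infty.$$

(ii) *For $m\ge3$, let $d^*(m)$ be the infimum of the $d\in(0,1)$ that occur for $(\mathbb R^n,\mathbb R^m)$ for every $n\ge m$. Then*

$$\frac1m\le d^*(m)\le\frac1{m-1}.$$

We do not determine the best $d_n$ or the exact value of $d^*(m)$. We also leave open whether arbitrarily small $d$ occur for square systems of a fixed size $n\ge2$.

## 3. Proof of the theorems

We begin with several lemmas. The first relates Newton steps to the remainder.

**Lemma 1** ([D], [P]). *Under $(A_d)$ there are $M,\sigma,b>0$ such that, for $y,x,u$ as in (4),*

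$$\operatorname{dist}(x,P_u(y))\le M\|R_f(u,x)\|\le MK\|u-x\|^{1+d}.$$

*Proof.* Dontchev's lemma [D] (Lemma 2 in [P]) gives $M,r,s>0$ such that $\operatorname{dist}(x,P_u(y))\le M\|y-y'\|$ whenever $u\in B_r(x^*)$, $y,y'\in B_s(0)$ and $x\in P_u(y')\cap B_r(x^*)$. A solution $x$ of (1) belongs to $P_u(y-R_f(u,x))$, and $\|R_f(u,x)\|\le K\|u-x\|^{1+d}$ by (2). It remains to take $\sigma$ and $b$ small. ∎

Call a map $g$ *$d$-rough* if its derivative is $d$-Hölder and there are $c,\rho>0$ with

$$\|R_g(u,x)\|\ge c\|x-u\|^{1+d}\qquad\text{whenever }\|x-u\|\le\rho.$$

We shall construct such maps, for $0<d<1$, as series $g=\sum g_k$ where, for some $\lambda>1$,

$$\|\nabla^\alpha g_k\|_\infty\le C\lambda^{k(\alpha-1-d)},\qquad\alpha=0,1,2. \tag{6}$$

The Hölder condition then follows from $\sum_k\min\{\lambda^{-kd},\lambda^{k(1-d)}r\}=O(r^d)$.

Below, $|\cdot|$ is the Euclidean norm and $\nabla^2g(x)[h]$ stands for $\nabla^2g(x)(h,h)$.

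**Lemma 2.** *For every $n$ there are smooth maps $G,\nu:\mathbb R^n\to\mathbb C$, $2\pi$-periodic in each variable, such that $|\nu|=1$ and*

$$\operatorname{Re}\big(\overline{\nu(x)}\,\nabla^2G(x)[h]\big)\ge|h|^2\qquad\text{for all }x,h.$$

*Proof.* For $n=1$ take $\nu=-G=e^{ix}$. Given $G,\nu$ on $\mathbb R^n$, put

$$\tilde\nu(x,s)=\nu(x)(1+2i\eta\sin s),\qquad\Gamma(s)=-i\sin s-\tfrac\eta4\cos2s,$$

with $\eta>0$ so small that $\operatorname{Re}(\overline{\tilde\nu}\,\nabla^2G[h])\ge|h|^2/2$. We have

$$\operatorname{Re}(\overline{\tilde\nu}\,\nu\,\Gamma'')=\eta\cos2s+2\eta\sin^2s=\eta.$$

For a positive integer $p$, let $\tilde G(x,t)=G(x)+p^{-2}\nu(x)\Gamma(pt)$. Then

$$\nabla^2\tilde G(x,t)[(h,\tau)]=\nabla^2G(x)[h]+\nu(x)\Gamma''(pt)\tau^2+O(1/p)(|h|^2+\tau^2).$$

For large $p$, the form $\operatorname{Re}(\overline{\tilde\nu(x,pt)}\,\nabla^2\tilde G(x,t))$ is thus uniformly positive definite. We normalize $\tilde\nu$ and multiply $\tilde G$ by a large constant. ∎

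**Lemma 3.** *If $0<d<1$ and $(m-1)d>1$, there is a $d$-rough map $\mathbb R^n\to\mathbb R^m$ for every $n$.*

*Proof.* Here $m\ge3$. Identify $\mathbb C$ with the span of $e_1,e_2$ in $\mathbb R^m$, and take $G,\nu$ from Lemma 2. Define an orthogonal matrix $U(x)$ by

$$Ue_1=i\nu,\qquad Ue_2=e_m,\qquad Ue_3=\nu,\qquad Ue_l=e_{l-1}\quad(4\le l\le m).$$

For $\lambda\ge2$, let $E_0$ be the identity and put, for $k\ge0$,

$$E_{k+1}(x)=E_k(x)U(\lambda^kx),$$

$$g_k(x)=\lambda^{-k(1+d)}E_k(x)G(\lambda^kx),\qquad\nu_k(x)=E_k(x)\nu(\lambda^kx).$$

For $k<j\le k+m-2$ we have $\nu_k=E_je_{j-k+2}$, and therefore

$$\langle\nu_k(x),g_j(x)\rangle=0\qquad\text{for all }x. \tag{7}$$

In what follows, $C$ depends only on $m$, $d$, $G$ and $\nu$. Since the factors of $E_k$ are orthogonal, Leibniz' rule gives, for $\alpha=1,2,3$,

$$\|\nabla^\alpha E_k\|\le C\Big(\sum_{j<k}\lambda^j\Big)^\alpha\le C\lambda^{\alpha(k-1)}.$$

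Hence (6) holds for $0\le\alpha\le3$, we have $\|\nabla\nu_k\|\le C\lambda^k$, and

$$\langle\nu_k(u),\nabla^2g_k(u)[h]\rangle\ge(1-C/\lambda)\lambda^{k(1-d)}|h|^2. \tag{8}$$

Let $0<r=|x-u|\le\rho$. Choose $k\ge0$ with $\rho/\lambda<\lambda^kr\le\rho$, and set $\Lambda=\lambda^{k(1-d)}r^2$. Note that $\lambda^{-kd}r\le\lambda\Lambda/\rho$. We estimate $I_j=\langle\nu_k(u),R_{g_j}(u,x)\rangle$ in four ranges.

For $j=k$, Taylor's formula and (8) give $I_k\ge(\frac12-C/\lambda-C\rho)\Lambda$.

For $j<k$, the bounds on second derivatives give $\sum|I_j|\le C\lambda^{d-1}\Lambda$.

For $k<j\le k+m-2$, identity (7) and its derivative give

$$I_j=\langle\nu_k(u)-\nu_k(x),g_j(x)\rangle+\langle\nabla\nu_k(u)(x-u),g_j(u)\rangle.$$

These terms contribute at most $C\lambda^kr\lambda^{-(k+1)(1+d)}\le C\lambda^{-d}\Lambda/\rho$.

For $j\ge k+m-1$, the bounds on first derivatives give

$$\sum|I_j|\le Cr\lambda^{-(k+m-1)d}\le C\lambda^{1-(m-1)d}\Lambda/\rho.$$

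Choose first $\rho$ small and then $\lambda$ large. Since $(m-1)d>1$, the sum $g=\sum g_k$ satisfies

$$|R_g(u,x)|\ge\Lambda/4\ge\tfrac14(\rho/\lambda)^{1-d}r^{1+d}.\qquad∎$$

When $m=2$ there is no plane orthogonal to $\nu_k$. We shall instead add terms whose second derivatives lie essentially in the half-plane determined by $\nu_k$. This requires an algebraic preparation.

A *form* is a complex-valued quadratic form $Q$ on $\mathbb R^n$, with $\|Q\|=\max_{|h|=1}|Q(h)|$. It is *$\omega$-positive* on a subspace $W$ if $\operatorname{Re}(e^{-i\omega}Q(h))>0$ for $h\in W\setminus\{0\}$. If $W$ is not mentioned, it is $\mathbb R^n$. For $D\ge1$ put

$$\mathcal K_D=\{Q:\ \operatorname{Re}Q(h)\ge|h|^2\text{ for all }h,\ \|Q\|\le D\},\qquad J=[-\pi/2,\pi/2].$$

A *chain* of length $N$ consists of real linear forms $\xi_1,\dots,\xi_N$ and continuous real functions $a_1,\dots,a_N>0$ and $\theta_1,\dots,\theta_{N+1}$ of $s\in J^N$, where $a_l$ and $\theta_l$ depend only on $s_1,\dots,s_{l-1}$. Starting from a form $Q_0$, it produces

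$$Q_l=Q_{l-1}+a_le^{i\theta_l}e^{is_l}\xi_l^2,\qquad1\le l\le N. \tag{9}$$

The chain is *$D$-admissible* if $Q_{l-1}$ is $\theta_l$-positive for $1\le l\le N+1$, for all $Q_0\in\mathcal K_D$ and $s\in J^N$. In that case $Q_l$ is also $\theta_l$-positive for $l\le N$, because $\cos s_l\ge0$.

**Lemma 4.** *For every $n$ there are $D,T>1$ and a $D$-admissible chain such that $T^{-1}e^{-i\theta_{N+1}}Q_N$ lies in the interior of $\mathcal K_D$ for all $Q_0\in\mathcal K_D$ and $s\in J^N$.*

*Proof.* We use the following version of Finsler's lemma. Let $A$ and $B\ge0$ be real quadratic forms depending continuously on a parameter in a compact set. If $A(h)>0$ whenever $h\ne0$ and $B(h)=0$, then for large $L$ the form $A+LB$ is positive definite for all values of the parameter. Indeed, the open sets $\{A+LB>0\}$ increase with $L$ and cover the product of the parameter set and the unit sphere.

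*Step 1: extending a chain.* Take a $D$-admissible chain with last form $Q=Q_N$ and last angle $\theta=\theta_{N+1}$. Let $\delta\in(0,1]$ be a constant such that $Q$ is always $\omega$-positive for $|\omega-\theta|\le\delta$. By compactness, every small $\delta$ has this property.

Given $p\le n$ linear forms $\eta_l$ and new variables $t_1,\dots,t_p\in J$, put

$$\omega_1=\theta,\qquad\omega_{l+1}=\omega_l+4^{-l}\delta t_l,\qquad\phi_l=\omega_l+t_l.$$

Then $|\omega_l-\theta|\le\delta$ and, for $l<k\le p+1$,

$$|\phi_l-\omega_k|\le\frac\pi2(1-4^{-l}\delta)+\frac\pi2\cdot\frac{4^{-l}\delta}3\le\frac\pi2-4^{-n}\delta. \tag{10}$$

Let $L>0$, and let $\beta_l>0$ be continuous functions of the variables preceding $t_l$. Append to the chain the linear forms $\eta_l$, the coefficients $L\beta_l$ and the angles $\omega_l$. The last form becomes

$$Q'=Q+L\sum_{l=1}^p\beta_le^{i\phi_l}\eta_l^2.$$

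By (10), the extended chain is $D$-admissible with last angle $\omega_{p+1}$. We may replace this last angle by any continuous $\theta'$ for which $Q'$ is $\theta'$-positive.

*Step 2: a margin independent of $D$.* Put $c_j=2^{-(n+2)j}$. We claim that, for every $D$ and $0\le j\le n$, there are a $D$-admissible chain and a $j$-dimensional subspace $W_j$ on which the last form $Q$ is always $\omega$-positive for $|\omega-\theta|\le c_j$.

For $j=0$, take the empty chain with $\theta_1=0$. Assume the claim for some $j<n$. Apply Step 1 with $\delta\le c_j/4$, $p=n-j$, and a basis $\eta_1,\dots,\eta_p$ of the annihilator of $W_j$. Set

$$W_{j+1}=\{\eta_1=\dots=\eta_p\},\qquad S_l=\sum_{k\le l}\beta_ke^{i\phi_k},$$

where $\beta_1=1$ and $\beta_l=|S_{l-1}|$ for $l\ge2$.

By (10), all the $\phi_l$ lie in an interval of length less than $\pi$. Thus $S_l\ne0$, and for $l\ge2$ its argument is the mean of $\phi_l$ and the argument of $S_{l-1}$. It follows that $S_p=|S_p|e^{i\mu}$, where $\mu$ is a convex combination of the $\phi_l$ with all weights at least $2^{-n}$. With $\phi^\circ=\frac12(\min\phi_l+\max\phi_l)$, we get

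$$|\phi_l-\phi^\circ|<\frac\pi2,\qquad|\mu-\phi^\circ|\le\frac\pi2-2^{-n}\pi.$$

Put $\tau=c_j/4$ and $\theta'=(1-\tau)\omega_{p+1}+\tau\phi^\circ$. The numbers $\phi_l$, $\mu$ and $\phi^\circ$ are at distance less than $\pi/2$ from $\omega_{p+1}$. Hence

$$|\theta'-\theta|\le\delta+\frac{\pi\tau}2\le\frac34c_j,\qquad|\phi_l-\theta'|<\frac\pi2,\qquad|\mu-\theta'|\le\frac\pi2-\pi c_{j+1}. \tag{11}$$

None of these angles depends on $L$. By the first two inequalities, the induction hypothesis and Finsler's lemma, $Q'$ is $\theta'$-positive for large $L$.

On $W_{j+1}$ we have $Q'=Q+LS_p\eta_1^2$, and the kernel of $\eta_1$ in $W_{j+1}$ is $W_j$. If $|\omega-\theta'|\le c_{j+1}$, then (11) gives $|\omega-\theta|\le c_j$ and $|\mu-\omega|<\pi/2$. Apply Finsler's lemma on $W_{j+1}$, with $\omega-\theta'$ as an additional parameter. For large $L$ this proves the claim for $j+1$.

*Step 3: conclusion.* Put $\kappa=\sin(4^{-n}c_n)$ and $D=3/\kappa$. Take the chain of Step 2 for this $D$ and $j=n$. Since $W_n=\mathbb R^n$, we can extend it by Step 1 with $\delta=c_n$, $p=n$, $\beta_l=1$ and $\eta_l(h)=h_l$. With $T=\kappa L/2$,

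$$T^{-1}e^{-i\omega_{n+1}}Q'(h)=\frac2\kappa\sum_{l=1}^ne^{i(\phi_l-\omega_{n+1})}h_l^2+O(1/L)|h|^2.$$

By (10), the main term has real part at least $2|h|^2$. Its norm is at most $2/\kappa<D$. A large $L$ completes the proof. ∎

**Lemma 5.** *For every $n$ there is $d_n<1$ such that a $d$-rough map $\mathbb R^n\to\mathbb C$ exists for each $d\in(d_n,1)$.*

*Proof.* Take the chain of Lemma 4. Replace $a_l$ and $\theta_l$ by close polynomial approximations in the same variables, and replace $e^{is_l}$ in (9) by $e^{is_l}-\epsilon$. By compactness, for all small $\epsilon\ge0$ the modified forms satisfy

$$\operatorname{Re}(e^{-i\theta_l}Q_l(h))\ge c|h|^2\quad(1\le l\le N),\qquad T^{-1}e^{-i\theta_{N+1}}Q_N\in\mathcal K_D, \tag{12}$$

for some $c>0$ and all $Q_0\in\mathcal K_D$, $s\in J^N$.

Choose a smooth odd periodic function $\psi:\mathbb R\to J$ with $|\psi|=\pi/2$ outside a small part of its period. The mean of $e^{i\psi}$ is then a small nonnegative number, which we take as $\epsilon$. There is a smooth periodic $\Gamma$ with $\Gamma''=e^{i\psi}-\epsilon$.

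Define $\lambda$ by $\lambda^{N(1-d)}=T$, so that $\lambda\to\infty$ as $d\to1$. We assume $\lambda^d\ge2$. The constants $C$ below do not depend on $d$.

Write each $k\ge1$ as $k=jN+l$, with $j\ge0$ and $1\le l\le N$. Then $T^j\le\lambda^{k(1-d)}\le T^{j+1}$. Define the following functions of $x$:

$$s_k=\psi(\lambda^k\xi_l(x)),\qquad s^{(j)}=(s_{jN+1},\dots,s_{jN+N}),\qquad\Theta_j=\sum_{j'<j}\theta_{N+1}(s^{(j')}),$$

$$\nu_k=\exp\big(i\Theta_j+i\theta_l(s^{(j)})\big),\qquad g_k=T^j\lambda^{-2k}a_l(s^{(j)})\,\nu_k\,\Gamma(\lambda^k\xi_l(x)).$$

The factors $\nu_k$ and $a_l(s^{(j)})$ involve only $s_1,\dots,s_{k-1}$. Summing geometric series, we see that their derivatives of order $\alpha=1,2$ are bounded by $C\lambda^{\alpha(k-1)}$. Thus (6) holds, and

$$\nabla^2g_k=T^ja_l(s^{(j)})\,\nu_k\,(e^{is_k}-\epsilon)\,\xi_l^2+O(T^j/\lambda). \tag{13}$$

Let $H_k$ be the sum of the form $H_0(h)=|h|^2$ and the main terms in (13) for the indices $1,\dots,k$. Induction on $j$, using (12), shows that $T^{-j}e^{-i\Theta_j}H_{jN}\in\mathcal K_D$. Indeed, if this form is taken as $Q_0$ and $s=s^{(j)}$, then $Q_l=T^{-j}e^{-i\Theta_j}H_{jN+l}$. In particular,

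$$\|H_k\|\le CT^j,\qquad\operatorname{Re}(\overline{\nu_k}H_k(h))\ge cT^j|h|^2.$$

Put $f_k=\frac12|x|^2+g_1+\dots+g_k$. As $T>1$, the errors in (13) add up to $O(T^j/\lambda)$. So, for large $\lambda$, we have at every point

$$\|\nabla^2f_k\|\le CT^j,\qquad\operatorname{Re}(\overline{\nu_k}\,\nabla^2f_k[h])\ge\tfrac c2T^j|h|^2. \tag{14}$$

Let $0<r=|x-u|\le\lambda^{-1/2}$, and choose $k\ge1$ with $\lambda^{-1/2}<\lambda^kr\le\lambda^{1/2}$. On the segment $[u,x]$, the function $\nu_k$ varies by at most $C\lambda^{k-1}r\le C\lambda^{-1/2}$. The integral form of the remainder and (14) give

$$|R_{f_k}(u,x)|\ge(c/4-C\lambda^{-1/2})T^jr^2.$$

The bounds on first derivatives give

$$\sum_{k'>k}|R_{g_{k'}}(u,x)|\le Cr\lambda^{-(k+1)d}\le CT^j\lambda^{-k-1}r\le C\lambda^{-1/2}T^jr^2.$$

If $d$ is close enough to $1$, the remainder of $\frac12|x|^2+\sum g_k$ therefore has modulus at least

$$\frac c8T^jr^2\ge\frac c{8T}\lambda^{-(1-d)/2}r^{1+d}.$$

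The quadratic term contributes only $r^2/2=o(r^{1+d})$, so $\sum g_k$ is $d$-rough. ∎

**Lemma 6.** *For every separable Hilbert space $X$ and every $d\in(0,1)$, there is a $d$-rough map $X\to\ell^2$.*

*Proof.* We use Schoenberg's Gaussian embedding [S]. Let $x\mapsto Z_x$ be a linear isometry of $X$ onto a space of centered real Gaussian variables in a separable space $L^2$. The map $\Phi(x)=e^{iZ_x}$, with values in complex $L^2$, is smooth and has bounded derivatives, because Gaussian variables have all moments. For $r=\|x-u\|$ and a standard Gaussian variable $Z$,

$$\|R_\Phi(u,x)\|=\|e^{irZ}-1-irZ\|_{L^2}.$$

This is bounded below by a positive constant for $1\le r\le2$.

Place $g_k(x)=2^{-k(1+d)}\Phi(2^kx)$, $k\ge0$, in the $k$-th term of an orthogonal sum of copies of $L^2$. As a real Hilbert space, this sum is isometric to $\ell^2$. Then (6) holds with $\lambda=2$. For $0<r\le1$, the term with $1\le2^kr<2$ gives the lower bound. ∎

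**Lemma 7.** *Let $f$ satisfy (2) on $B=B_{2a}(x^*)$. Suppose that $\|R_f(u,x)\|\ge c\|x-u\|^q$ for all $u,x\in B$, where $a,c>0$ and $q>1$. Then assertions (a), (b) and (c) of Theorem 2 hold.*

*Proof.* (a) Take $Y=\mathbb R$ and $\varphi(t)=f(x^*+te)$, where $\|e\|=1$. Let $L$ be a Lipschitz constant of $f$ on $B$. For $0<r\le a$,

$$\int_0^a\big(\varphi(t+r)-\varphi(t)-r\varphi'(t)\big)\,dt=\int_0^r\big(\varphi(a+s)-\varphi(a)-\varphi(s)+\varphi(0)\big)\,ds.$$

The right side has modulus at most $Lr^2$. The continuous integrand on the left takes its mean value somewhere. Hence $cr^q\le Lr^2/a$ for all small $r$, and $q\ge2$.

(b) Subtracting a linear operator does not change $R_f$. After reducing $a$, we may thus assume that $f(B)$ is relatively compact. Let $L$ be a Lipschitz constant of $f$ on $B$.

We use two classical theorems (see [MS]). By Dvoretzky's theorem, $X$ has subspaces of any finite dimension carrying a Euclidean norm with $\|z\|\le|z|\le2\|z\|$. By Milman's theorem, given $k$ and $\epsilon>0$, every real $1$-Lipschitz function on a Euclidean unit sphere of large enough dimension oscillates by at most $\epsilon$ on the unit sphere of some $k$-dimensional subspace.

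Fix $0<r\le a$. Choose $s\in(0,1]$ with $Ks^dr^{1+d}\le r^2$, and put $\epsilon=sr^2$. By compactness, finitely many functionals $\ell_j$ of norm one satisfy $\|z\|\le\max_j\ell_j(z)+\epsilon/2$ on $f(B)-f(B)$. Apply Milman's theorem successively to the functions $\ell_j\circ f$, suitably rescaled, in a Dvoretzky subspace of large dimension. We obtain a Euclidean circle $\Sigma$, with center $x^*$ and radius $a$, such that $\operatorname{diam}f(\Sigma)\le\epsilon$.

Let $u\in\Sigma$, and let $h$ be tangent to $\Sigma$ at $u$ with $|h|=r$. For $0\le t\le1$, the point $u+th$ is within $t^2r^2/(2a)$ of $\Sigma$. Hence

$$\|f(u+th)-f(u)\|\le\epsilon+Lt^2r^2/(2a).$$

Taking $t=s$ and using (2), we get

$$\|\nabla f(u)h\|\le\frac\epsilon s+\frac{Lsr^2}{2a}+Ks^dr^{1+d}\le\Big(2+\frac L{2a}\Big)r^2.$$

Taking $t=1$, we conclude that $c(r/2)^q\le\|R_f(u,u+h)\|\le(3+L/a)r^2$. Thus $q\ge2$.

(c) For small $r$, take at least $c'r^{-n}$ points of $B$ at mutual distances at least $r$, with $c'>0$ independent of $r$. Put $\delta=cr^{q-1}/2$. Cover the bounded set $\nabla f(B)$ by $O(\delta^{-mn})$ balls of radius $\delta$ centered in it, and sort the points according to a ball containing their derivative.

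If two distinct points $u,x$ are assigned to the ball with center $A$, then

$$\|(f(x)-Ax)-(f(u)-Au)\|\ge\|R_f(u,x)\|-\delta\|x-u\|\ge\delta r.$$

The values $f(x)-Ax$ stay in a fixed bounded subset of $Y$. Each class therefore has $O((\delta r)^{-m})$ points, and

$$r^{-n}\le C\delta^{-mn}(\delta r)^{-m}.$$

Letting $r\to0$ gives $n\le m+(q-1)m(n+1)$. ∎

**Proof of Theorem 1.** Lemma 3, 5 or 6, according to the case, provides a $d$-rough map $g:X\to V$. In the first two cases we use the equivalence of norms in finite dimension. Subtracting an affine map with values in $V$, we arrange that $g(x^*)=0$ and $\nabla g(x^*)=0$. This does not change $R_g$.

Aubin continuity of the inverse of a map with locally closed graph is preserved when one adds a function that vanishes at $x^*$ and has strict derivative zero there [DH]. Hence $f=f_0+\varepsilon g$ satisfies $(A_d)$, and Lemma 1 gives the right inequality in (4).

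For the left inequality, take $y,x,u$ as in (4), with $\sigma$ and $b$ small. Let $x^+\in P_u(y)$ and $r=\|u-x\|\le1$. If $\|x^+-x\|\ge r$, then $\|x^+-x\|\ge r^{1+d}$. Otherwise, put

$$v=y-f(x),\qquad v^+=y-f(u)-\nabla f(u)(x^+-u).$$

Both $(x,v)$ and $(x^+,v^+)$ lie in $\operatorname{Graph}F$, in the neighborhood where (5) holds. For $z=\varepsilon R_g(u,x)\in V$ we have

$$v^+-v-z=R_{f_0}(u,x)-\nabla f(u)(x^+-x).$$

Since $\nabla f_0$ is Lipschitz and $\nabla f$ is bounded near $x^*$, (5) yields

$$\varepsilon c\,r^{1+d}\le\|z\|\le C'\big(\|x^+-x\|+r^2\big).$$

As $d<1$ and $r\le2\sigma$, we can reduce $\sigma$ so that $C'r^2\le\varepsilon c\,r^{1+d}/2$. This proves (4) with $q=1+d$ and $\gamma_0=\min\{1,\varepsilon c/(2C')\}$. ∎

**Proof of Theorem 2.** Reduce $\sigma$ and $b$ so that Lemma 1 applies. By the assumption on $F$, every $x$ in a small ball about $x^*$ solves (1) for some $y\in B_b(0)$. For all $u,x$ in that ball we then have

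$$\gamma_0\|u-x\|^q\le\operatorname{dist}(x,P_u(y))\le M\|R_f(u,x)\|,$$

and Lemma 7 applies. ∎

**Proof of the corollary.** For $F=\{0\}$ and $f$ of class $C^1$, the Lyusternik–Graves theorem says that $f^{-1}$ is Aubin continuous at $(0,x^*)$ exactly when $\nabla f(x^*)$ is onto. This forces $\dim Y\le\dim X$. Theorem 2(a) excludes $\dim Y=1$, and Theorem 2(b) excludes $\dim Y<\infty=\dim X$. In the remaining cases, apply Theorem 1(b) or (c) with $V=Y$ and a bounded linear surjection $f_0$. This proves (i).

In (ii), the upper bound follows from Theorem 1(a). The lower bound follows from Theorem 2(c) on letting $n\to\infty$. ∎
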